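\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\N}{\mathcal N}
\newcommand{\Pm}{P_{\max}}
\newtheorem{observation}{Observation}

\begin{document}

\title{Braess's Paradox in Wireless Networks: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Dinitz and Parter showed that better technology can lower the throughput of self-interested links in the SINR model, and determined by how much. The worst loss is a constant factor when interference cancellation or power control is added to the basic model, or when the SINR threshold is lowered. It is $\Theta(\log\Delta)$ when power control is added to a network that already has cancellation, where $\Delta$ is the longest link length divided by the smallest sender--receiver distance. As in their work, thresholds exceed $1$, regret is sufficiently small, and constants may depend on the path-loss exponent $\alpha$ and the threshold.

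We give a short, self-contained proof of these four theorems. The bounds on the loss follow from one lemma: $t$ transmitters can block at most $\lceil 3^\alpha\rceil t$ links of a set that is feasible with uniform power. Its proof is a greedy choice and the triangle inequality, and it works in every metric space and at every noise level. The matching examples are variations of one network on a line.
\end{abstract}

\section{Introduction}

A wireless network can only gain capacity when its receivers learn to cancel interference, when its senders can adjust their power, or when its decoding threshold drops. Every old schedule still works. But if each link decides for itself whether to transmit, the throughput is set by an equilibrium, and equilibria need not improve. Dinitz and Parter~\cite{DP} found this analogue of Braess's paradox~\cite{Braess} and proved four theorems that measure it.

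The substantial half of each theorem is the claim that no network loses more than the examples do. Its proof in~\cite{DP} imports a structural fact about affectance (normalized interference) from~\cite{AM}, which in turn rests on signal strengthening and a separation lemma. We show that none of these tools is needed. It is enough to count, in a single round, the links that the current transmitters block.

\subsection{Our Results}

We consider the \emph{vanilla} SINR model, with uniform power, and its extensions by interference cancellation (IC), power control (PC), or both (PIC). The value of a history of play is its average number of successful links. Let $\N_{\min}(L)$ and $\N_{\max}(L)$ be the worst and best values of an $\epsilon$-regret history on a set $L$ of $n$ links. A superscript names the setting or the threshold, and no superscript means vanilla. Definitions are in Section~\ref{sec:prelim}. In~\cite{DP} the regret $\epsilon$ is taken arbitrarily small. Throughout this paper,
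\[
0<\epsilon\le\min\{1/(4n),\,1/1000\},\qquad \alpha>0,\qquad \beta>1,\qquad k=\lceil 3^\alpha\rceil ,
\]
where $\alpha$ is the path-loss exponent and $\beta$ is the SINR threshold. The following are Theorems 1--4 of~\cite{DP}, with explicit constants. The bounds for every $L$ hold for all values of the parameters and in every metric space. The examples lie on a line and have $\alpha=2$, $\beta=3/2$, maximum power $2$ and no noise.

With cancellation, every equilibrium may be worse than every equilibrium was before.

\begin{theorem}\label{thm:ic}
Some set $L$ of four links has $\N^{IC}_{\max}(L)\le\frac34\N_{\min}(L)$. Every $L$ has $\N^{IC}_{\min}(L)\ge\N_{\max}(L)/(8k)$.
\end{theorem}

Power control can introduce a bad equilibrium.

\begin{theorem}\label{thm:pc}
Some set $L$ of four links has a pure Nash equilibrium with PC of value at most $\frac34\N_{\min}(L)$. Every $L$ has $\N^{PC}_{\min}(L)\ge\N_{\max}(L)/(8k)$.
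\end{theorem}

If cancellation is already in use, power control can cost a logarithmic factor. We prove the stronger form from Section~5 of~\cite{DP}, in which all pure equilibria are bad.

\begin{theorem}\label{thm:pic}
For each $n\ge4$ there is a set $L$ of $n$ links, with $\log\Delta=\Theta(n)$, in which pure Nash equilibria with PIC exist and all have value $3$, while $\N^{IC}_{\min}(L)\ge0.96(n-1)$. Every $L$ has
\[
\N^{PIC}_{\min}(L)\ge\frac{\N^{IC}_{\max}(L)}{8(k+\alpha\log_\beta\Delta)} .
\]
\end{theorem}

A lower threshold behaves like cancellation.

\begin{theorem}\label{thm:beta}
There are a set $L$ of four links and thresholds $1<\beta'<\beta$ with $\N^{\beta'}_{\max}(L)\le\frac34\N^{\beta}_{\min}(L)$. For every $L$ and all $1<\beta'<\beta$ we have $\N^{\beta'}_{\min}(L)\ge\N^{\beta}_{\max}(L)/(8k)$.
\end{theorem}

The last bound is announced in~\cite{DP} for all networks, but the lemma behind it assumes that each link receives its own signal at strength at least $2\beta$ times the noise. We do not need this assumption. Section~\ref{sec:pic} also treats the secondary comparisons of PIC with the vanilla and PC settings. For the latter, the constant must depend on the maximum power.

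All four bounds come from the same idea. Let $A$ be a feasible set and let $S$ be the set of current transmitters. Each sender of $S$ takes the $k$ nearest unclaimed senders of $A$ as its \emph{guards}. At the receiver of any link of $A$ that is not a guard, these $k$ guards together are at least as loud as the sender they guard. That receiver tolerates all the guards, so it tolerates $S$. Hence either many links are transmitting or most links of $A$ would gain by transmitting. If a receiver may cancel $m$ signals, we simply take $m$ more guards per sender.

\subsection{Related Work}

The game is due to Andrews and Dinitz~\cite{AD}, and Dinitz~\cite{Din} analyzed no-regret play in it. \'Asgeirsson and Mitra~\cite{AM} proved that such play achieves a constant fraction of the uniform-power capacity, assuming that signals exceed the noise by a margin. They discard the links that transmit often, pass to a subset of small outgoing affectance, split it by signal strengthening~\cite{HW}, apply a separation lemma~\cite{Hal} to bound the affectance of an outside link, and double count. Dinitz and Parter adapt this argument to each technology. For Theorem~\ref{thm:pic} they also extract a subset that is feasible without cancellation. Dams, Hoefer and Kesselheim~\cite{DHK} recast the counting as LP duality, and take the structural fact from~\cite{AM}. Hoefer, Kesselheim and Kodric~\cite{HKK} apply the smoothness framework~\cite{Rou} to the game. Our Lemma~\ref{lem:game} is a routine argument of the smoothness type, and its first inequality is from~\cite{Din}.

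Guards are an old device. They appear in the plane in the blue-dominant centers lemma of Goussevskaia, Halld\'orsson, Wattenhofer and Welzl~\cite{GHWW}, and in~\cite{HW}. The closest predecessor of our Lemma~\ref{lem:guards} is the red-blue lemma of Halld\'orsson and Mitra~\cite[Lemmas 6 and 7]{HM}. From it we take the greedy choice of disjoint guard sets and the triangle inequality with factor $3$. That lemma uses two guards, a nearest sender and a nearest receiver. It needs a set that has been strengthened by a factor $3^\alpha$, invokes the separation lemma, and loses $3^\alpha$ in the interference. Our change is to use $\lceil3^\alpha\rceil$ nearest senders instead. This cancels the loss, and feasibility itself then rules out a receiver that is too close. Since the interference does not grow at all, no strengthening and no margin over the noise are required.

From~\cite{DP} we take the bound on the length of a cancellation sequence and the mechanism of the examples: an upgrade wakes a silent link, which then silences two others or jams an exponential chain.

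\section{Preliminaries}\label{sec:prelim}

\subsection{The Communication Model}

Let $L=\{1,\dots,n\}$. Link $i$ has a sender $s_i$ and a receiver $r_i$ in a metric space. Put $d_{i,j}=d(s_i,r_j)$, scale so that $\min_{i,j}d_{i,j}=1$, and let $\Delta=\max_i d_{i,i}$. Link $i$ chooses a power $P_i$. It lies in $\{0,\Pm\}$ without power control and in $\{0,1,\dots,\Pm\}$ with it. The signal of $s_i$ has strength $P_i/d_{i,j}^\alpha$ at $r_j$, and the noise is $\eta\ge0$.

A receiver can \emph{decode} a signal whose strength is at least $\beta$ times the sum of the noise and all other signals present. With cancellation, it removes each signal that it decodes and then tries the strongest remaining one. (A signal of equal strength counts as interference, as in the examples of~\cite{DP}.) A transmitting link \emph{succeeds} if its receiver decodes its own sender.

Write $W_{i,j}=\Pm/d_{i,j}^\alpha$ for the strength at full power. A set $S\subseteq L$ \emph{blocks} link $j$ if
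\[
\beta\Bigl(\eta+\sum_{i\in S\setminus\{j\}}W_{i,j}\Bigr)>W_{j,j}.
\]
A set $A\subseteq L$ is \emph{$m$-feasible} if for every $j\in A$ there is a set $C_j\subseteq A\setminus\{j\}$ of at most $m$ links such that
\begin{equation}\label{eq:feas}
\beta\Bigl(\eta+\sum_{g\in A\setminus(C_j\cup\{j\})}W_{g,j}\Bigr)\le W_{j,j}.
\end{equation}
For $m=0$ this is ordinary feasibility with uniform power. In general, $C_j$ stands for the signals that $r_j$ cancels.

\begin{lemma}\label{lem:guards}
If $A$ is $m$-feasible, then every $S\subseteq L$ blocks at most $(k+m)|S|$ links of $A$.
\end{lemma}

\begin{proof}
Go through the links $i\in S$ in any order. Among the links of $A$ not yet chosen, choose the $k+m$ whose senders are nearest to $s_i$, and call them the guards $G_i$ of $i$. If $A$ runs out, then $|A|\le(k+m)|S|$ and we are done. Otherwise it suffices to show that a link $j\in A$ that was never chosen is not blocked.

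Fix $i\in S$ and $g\in G_i$. Link $j$ was available when $g$ was chosen, so $d(s_g,s_i)\le d(s_j,s_i)\le d_{j,j}+d_{i,j}$. Therefore
\[
d_{g,j}\le d(s_g,s_i)+d_{i,j}\le3\max\{d_{j,j},d_{i,j}\},
\]
and so $W_{g,j}\ge\frac1k\min\{W_{j,j},W_{i,j}\}$. At least $k$ guards of $i$ lie outside $C_j$, which gives
\begin{equation}\label{eq:dom}
\sum_{g\in G_i\setminus C_j}W_{g,j}\ \ge\ \min\{W_{j,j},W_{i,j}\}.
\end{equation}
By~\eqref{eq:feas} and $\beta>1$, the left side is smaller than $W_{j,j}$. Hence the minimum is $W_{i,j}$. The sets $G_i$ are disjoint subsets of $A\setminus\{j\}$, so summing over $i\in S$ shows that $\sum_{i\in S}W_{i,j}$ is at most the sum in~\eqref{eq:feas}. Thus $S$ does not block $j$. \qed
\end{proof}

\subsection{Basic Game Theory}

The players are the links, and a strategy is a power. Utility is $1$ for a successful transmission, $-1$ for a failed one, and $0$ for silence. A \emph{pure Nash equilibrium} is a profile in which no link gains by changing its power. A \emph{history} is a finite sequence of profiles, one per round. It has \emph{$\epsilon$-regret} if no link can raise its average utility by more than $\epsilon$ by using one fixed power in all rounds. A pure equilibrium is such a history. Our proofs only take averages over rounds, so they apply to mixed equilibria as well.

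\begin{lemma}\label{lem:game}
Let $A\subseteq L$ and $K\ge1$, and suppose that every $S\subseteq L$ blocks at most $K|S|$ links of $A$. In each of the four settings, and at any threshold $\beta'\in(1,\beta]$, every $\epsilon$-regret history has value at least $|A|/(8K)$.
\end{lemma}

\begin{proof}
We may assume $1\le K\le|A|$, since for nonempty $A$ the hypothesis survives replacing $K$ by $\min\{K,|A|\}$. Let $V$ be the value and $Q$ the average number of transmitters. The average utilities sum to $2V-Q$. Comparing each link with permanent silence gives
\[
Q\le2V+\epsilon n .
\]
Now compare each link of $A$ with full power, and each other link with silence. In a round with transmitter set $S$, a link not blocked by $S$ would succeed at full power. Indeed, lower powers of the other links and a lower threshold only help it, and with cancellation its own signal is the first one decoded. So the alternative utilities in that round sum to at least $|A|-2K|S|$. Averaging gives
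\[
2V-Q\ge|A|-2KQ-\epsilon n .
\]
Together, $|A|\le2V+\epsilon n+(2K-1)Q\le2K(2V+\epsilon n)\le4KV+|A|/2$, where the last step uses $\epsilon n\le1/4$ and $K\le|A|$. \qed
\end{proof}

\begin{corollary}\label{cor:main}
In each of the four settings, and at any threshold $\beta'\in(1,\beta]$, every $\epsilon$-regret history has value at least $\N^\beta_{\max}(L)/(8k)$.
\end{corollary}

\begin{proof}
In any vanilla history at threshold $\beta$, some round has at least the average number of successful links. These links form a $0$-feasible set. Apply Lemmas~\ref{lem:guards} and~\ref{lem:game}. \qed
\end{proof}

This already gives the bounds in Theorems~\ref{thm:ic}, \ref{thm:pc} and~\ref{thm:beta}. The rest of this section prepares the examples.

Fix a set $F$ of links. A list of distinct links is \emph{forced to $F$} if each link $i$ on it has the following property. Whenever the earlier links that are in $F$ transmit and the other earlier links are silent, and whatever the remaining links do, $i$ succeeds at full power if $i\in F$, and fails at every positive power if $i\notin F$. A link \emph{behaves} in a round if it is in $F$ and succeeds, or is outside $F$ and is silent.

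\begin{lemma}\label{lem:forced}
If a list of at most four links is forced to $F$, then in every $\epsilon$-regret history they all behave in at least $96\%$ of the rounds.
\end{lemma}

\begin{proof}
Let $x_h$ be the fraction of rounds in which the $h$-th link is the first on the list to misbehave. Switch this link to full power if it is in $F$, and to silence otherwise. It gains at least $1$ in those rounds, loses at most $2$ when an earlier link misbehaves, and keeps its utility in all other rounds. Hence $x_h\le\epsilon+2(x_1+\dots+x_{h-1})$. So $x_h\le3^{h-1}\epsilon$, and $\sum_h x_h\le40\epsilon\le0.04$. \qed
\end{proof}

In a network of four links, therefore, every $\epsilon$-regret history has value at least $2.88$ if the list $1,2,3,4$ is forced to $\{1,3,4\}$, and at most $2.08$ if it is forced to $\{1,2\}$. Note that $2.08<\frac34\cdot2.88$.

\subsection{The Basic Network}

Take $\alpha=2$, $\beta=3/2$, $\eta=0$ and $\Pm=2$. For $z\in\{2,-21\}$, let $L_z$ be the following network on the real line.
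\[
\begin{array}{l|cccc}
\text{link} & \quad1\quad & \quad2\quad & \quad3\quad & \quad4\quad\\ \hline
\text{sender} & 1 & -1 & 1200 & -1200\\
\text{receiver}\ & 2 & z & 700 & -700
\end{array}
\]
We call the signals of $s_1$ and $s_2$ the \emph{central} signals.

\begin{observation}\label{obs}
The following hold in $L_z$. The statements about link $3$ also hold for link $4$, with $-700$ in place of $700$.
\begin{enumerate}
\item[(a)] At the points $2$ and $-21$, a lone central signal is decoded. If both are present and the stronger is $\rho$ times the weaker, then the stronger is decoded if $\rho$ is at least $1.01$ times the threshold, and nothing is decoded if $\rho$ is below the threshold. With cancellation, the weaker is decoded whenever the stronger is. In particular, link $1$ succeeds whenever it transmits.
\item[(b)] If link $2$ is silent, then link $3$ succeeds at full power.
\item[(c)] If $P_1+P_2\ge3$ and link $3$ transmits, then no signal is decoded at $700$ at threshold $\beta$. If $P_1=P_2=2$, then link $3$ fails at every threshold above $1$.
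\end{enumerate}
\end{observation}

\begin{proof}
At $2$ and $-21$, each central signal has strength at least $1/484$. The other signals total less than $10^{-5}$, which is under $1\%$ of that. At $r_1$ the signal of $s_1$ is at least $9/2$ times that of $s_2$. This proves (a).

At $700$, choose units in which $s_3$ at power $p$ has strength $p$. Then $s_1$ and $s_2$ at power $p$ each have strength in $(0.5p,0.52p)$, and $s_4$ has strength below $0.07p$. Part (b) is the inequality $2\ge\frac32(1.04+0.14)$. In (c), three of the signals have strengths at least $1$, above $1$ and above $1/2$, and no signal exceeds $2$. So every signal has SINR below $2/(3/2)<\beta$. If $P_1=P_2=2$, the central signals together exceed $2$, so link $3$ has SINR below $1$. The case of link $4$ is symmetric. \qed
\end{proof}

\section{Interference Cancellation}

In each example, all that remains is to see when link $2$ can succeed.

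\begin{proof}[of Theorem~\ref{thm:ic}]
Take $L_2$, in which $r_2=r_1$. Without cancellation, link $2$ fails whenever link $1$ transmits, because its signal is the weaker one. By Observation~\ref{obs}(a,b), the list $1,2,3,4$ is forced to $\{1,3,4\}$. With cancellation, $r_2$ removes the signal of $s_1$ and link $2$ always succeeds. By Observation~\ref{obs}(a,c), the list is now forced to $\{1,2\}$. Hence $\N^{IC}_{\max}(L_2)\le2.08$ and $\N_{\min}(L_2)\ge2.88$.

The bound for every $L$ is Corollary~\ref{cor:main}. \qed
\end{proof}

\section{Power Control}\label{sec:pc}

We now move $r_2$ to $-21$. There the signal of $s_2$ is $(22/20)^2P_2/P_1=1.21P_2/P_1$ times that of $s_1$.

\begin{proof}[of Theorem~\ref{thm:pc}]
Take $L_{-21}$. With uniform power, link $2$ fails whenever link $1$ transmits, since $1.21<\beta$. So the list $1,2,3,4$ is again forced to $\{1,3,4\}$, and $\N_{\min}(L_{-21})\ge2.88$. With power control, consider the profile $(1,2,0,0)$. Links $1$ and $2$ succeed, the latter with $\rho=2.42$. Links $3$ and $4$ would fail at either power, by Observation~\ref{obs}(c). This is a pure Nash equilibrium of value $2$.

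The bound for every $L$ is Corollary~\ref{cor:main}. \qed
\end{proof}

\section{Power Control with Interference Cancellation}\label{sec:pic}

For a logarithmic loss, we put many receivers at the point that link $2$ can jam.

\begin{proof}[of Theorem~\ref{thm:pic}]
Keep links $1$ and $2$ and the sender $s_3$ of $L_{-21}$. Set $r_3=1201$, and for $4\le j\le n$ set $r_j=700$ and $s_j=700+500\cdot2^{j-2}$. Then $\Delta=500\cdot2^{n-2}$. The senders $s_3,s_4,\dots$ are at distances at least $1000,2000,4000,\dots$ from the points $2$ and $-21$, so Observation~\ref{obs}(a) still holds. The interference at $r_3$ is likewise below $10^{-5}$, so link $3$ succeeds whenever it transmits. At $700$, in the units used above, $s_j$ at power $p$ has strength $4^{2-j}p$ for $j\ge4$. So the first claim of Observation~\ref{obs}(c) still holds too.

With IC alone, link $2$ fails whenever link $1$ transmits, since $\rho=1.21$. When link $2$ is silent, the possible signals at $700$ have strengths
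\[
2,\quad w,\quad \tfrac18,\quad \tfrac1{32},\quad \tfrac1{128},\ \dots\qquad\text{with }1<w<1.04 .
\]
Each is at least $\beta$ times the sum of all later ones, so all those present are decoded. Hence for each $j\ge3$ the list $1,2,j$ is forced to $L\setminus\{2\}$. Lemma~\ref{lem:forced} gives $\N^{IC}_{\min}(L)\ge0.96(n-1)$.

With PIC, links $1$ and $3$ transmit and succeed in every pure equilibrium. Link $2$ fails if $P_2=P_1$. It succeeds at the other positive power, since then $\rho$ is $2.42$ or $2/1.21>1.65$. So every pure equilibrium has $P_1+P_2=3$. Nothing is then decoded at $700$, and the value is $3$. The profile $(1,2,2,0,\dots,0)$ is such an equilibrium.

For the bound, let $L$ be arbitrary, and let $A$ be the set of successful links in a round of an IC history. Suppose that $j\in A$ cancels $c$ signals before decoding its own. Each decoded signal is at least $\beta$ times the next. The first is at most $\Pm$, and the last is at least $\Pm/\Delta^\alpha$. Hence $\beta^c\le\Delta^\alpha$. Taking $C_j$ to be the links of $A$ cancelled by $r_j$, we see that $A$ is $\lfloor\alpha\log_\beta\Delta\rfloor$-feasible. Choose a round in which $|A|$ is at least the value of the history, and apply Lemmas~\ref{lem:guards} and~\ref{lem:game}. \qed
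\end{proof}

Besides their four theorems, Dinitz and Parter compare PIC with the two settings that lack cancellation. The same tools cover these comparisons.

\begin{proposition}\label{prop}
The network $L_2$ has $\N^{PIC}_{\min}\le\frac34\min\{\N_{\min},\N^{PC}_{\min}\}$. Every $L$ has $\N^{PIC}_{\min}(L)\ge\N_{\max}(L)/(8k)$ and $\N^{PIC}_{\min}(L)\ge\N^{PC}_{\max}(L)/(8k\Pm)$.
\end{proposition}

\begin{proof}
In $L_2$ without cancellation, the list $1,2,3,4$ is forced to $\{1,3,4\}$ even with power control. With PIC, the profile $(2,2,0,0)$ is a pure equilibrium of value $2$. The first bound is Corollary~\ref{cor:main}. For the second, the successful links of a PC round satisfy~\eqref{eq:feas} with $C_j=\emptyset$, once each $W_{g,j}$ on its left side is divided by $\Pm$. With $k\Pm$ guards per sender, \eqref{eq:dom} holds after the same division. So the proof of Lemma~\ref{lem:guards} allows us to use Lemma~\ref{lem:game} with $K=k\Pm$. \qed
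\end{proof}

\begin{remark}
In~\cite[Section 5]{DP} the last bound is stated with an unspecified constant. That constant cannot be independent of $\Pm$. Let $\alpha=2$, $\beta=3/2$, $\eta=0$ and $\Pm=100^t$. Take two short links $(s,r)=(1,2),(-1,-2)$ and long links $(100^h,-100^h)$ for $1\le h\le t$.

With PC, give the short links power $1$ and the $h$-th long link power $100^h$. A short link has signal $1$ and interference below $1/9+1/50$. The $h$-th long link has signal $100^{-h}/4$. It receives at most $100^{-h-|h-h'|}$ from long link $h'$, and less than $0.03\cdot100^{-h}$ from the short links, so less than $0.06\cdot100^{-h}$ in all. Every link succeeds, and this is a pure equilibrium of value $t+2$.

With PIC, let only the short links transmit, at full power. Both succeed. At a long receiver their signals are stronger than any that the link's own sender can produce, and they have ratio at most $(101/99)^2<\beta$. So no long link can succeed, and this is a pure equilibrium of value $2$.
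\end{remark}

\section{Decreasing the SINR Threshold}

The network of Section~\ref{sec:pc} serves once more.

\begin{proof}[of Theorem~\ref{thm:beta}]
Take $L_{-21}$, with $\beta=3/2$ and $\beta'=11/10$. We saw that $\N^\beta_{\min}(L_{-21})\ge2.88$. At threshold $\beta'$, link $2$ always succeeds, because $1.21\ge1.01\beta'$. By Observation~\ref{obs}(a,c), the list $1,2,3,4$ is forced to $\{1,2\}$. Hence $\N^{\beta'}_{\max}(L_{-21})\le2.08$.

The bound for every $L$ is Corollary~\ref{cor:main}. \qed
\end{proof}

\section{Conclusion}

The paradox is limited for one reason in all four cases. A link can always fall back on full power, and $t$ transmitters can deny that option to only $O(t)$ links of a feasible set. Lemma~\ref{lem:game} uses little else about the technology. The same bounds therefore hold for any upgrade that keeps the utilities and the options of silence and full power, does not raise the maximum power, and lets every unblocked link succeed at full power. We have not tried to optimize the constants, and the exact worst-case losses are not determined here.

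\end{document}
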